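# A Short Proof of the Exponential Speedup from Task Reduction in Goal-Conditioned Self-Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2022) showed that task reduction can speed up goal-conditioned self-imitation exponentially. On a deterministic problem of diameter $D$, their algorithm PAIR needs $O(\log D)$ iterations, while the same framework without task reduction can need $\Omega(D)$. We give a simpler proof of this theorem. The original lower bound combines a drift estimate with martingale concentration. We replace both by one induction whose only calculation is a geometric series. The proof is self-contained and holds for every number of actions $|\mathcal A|\ge2$. It also accounts for goal relabeling, and it sharpens the lower bound to $\Omega(|\mathcal A|D)$ iterations with failure probability exponentially small in $D$.

## 1. Introduction

Sparse rewards make long-horizon tasks difficult for reinforcement learning (RL), since an untrained agent rarely succeeds. Supervised learning (SL) on the agent's own successes is a popular remedy (Oh et al., 2018). Its speed depends on how quickly successes on easy tasks produce successes on harder ones.

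One way to obtain more successes is *goal relabeling* (Andrychowicz et al., 2017), which treats a trajectory as a demonstration for a state it happened to reach. Goal-conditioned supervised learning (GCSL; Ghosh et al., 2021) iterates this step. Each of its demonstrations is a piece of a single rollout.

Another way is *task reduction* (Li et al., 2021), which builds a demonstration by solving two easier tasks in succession. Li et al. (2022) use it in their phasic algorithm PAIR. Their main theoretical result, Theorem 5.3, states that it can save exponentially many iterations. The precise form is given by their Lemmas A.2 and A.3: PAIR uses $O(|\mathcal S|^2\log D)$ samples, whereas without task reduction some tasks require $\Omega(|\mathcal S|^2D)$ samples with high probability.

In this paper, we give a shorter route to that result. The upper bound is a doubling argument, which we keep. The substantial part is the lower bound. There we bound the distribution of the learner's progress directly, by induction on the number of iterations. No expected drift, martingale or concentration inequality is needed, and goal relabeling contributes just one more term of the same geometric series.

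## 2. Related Work

**The original proof:** The closest work, and the only earlier proof of the theorem that we know, is Appendix A of Li et al. (2022). We take three ideas from it: the doubling induction, a chain as the hard task, and the observation that the learned part of the chain grows by $j$ states with probability $O(|\mathcal A|^{-j})$.

That proof goes on to bound the expected growth and apply the Azuma–Hoeffding inequality (Azuma, 1967). The inequality concerns bounded increments, while a single increment here can be of order $D$, so this step needs an additional argument. The proof also counts only rollouts aimed at the end of the chain, although relabeling lets other rollouts contribute. Our induction dispenses with the concentration step and counts all rollouts.

**Divide and conquer in goal-conditioned RL:** Composing values through a subgoal goes back to Kaelbling (1993). The logarithmic recursion depth that it permits is used by Jurgenson et al. (2020), Park et al. (2025), and Jeon & Lee (2026). Ghugare et al. (2024) study the inability of SL-based methods to combine separate trajectories.

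**Chains and hitting times:** Chains are classical hard cases for undirected exploration (Koenig & Simmons, 1993). Resnick et al. (2018) analyze learning backward from the goal, and Manela & Biess (2020) sketch the cost of relabeling on a chain. Exponential weights like those in our induction are a standard device (Chernoff, 1952; Hajek, 1982; Doerr, 2020). We invoke no theorem from these works.

## 3. Preliminary

We consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$ and deterministic transitions. Every state can serve as a goal, and the reward for goal $g$ is $\mathbb I\{s=g\}$. Let $d(s,g)$ be the length of a shortest path from $s$ to $g$. The *diameter* $D$ is the largest finite value of $d$.

A policy $\pi$ is a table with one *row* $\pi(\cdot\mid s,g)$ for each pair $(s,g)$. A *rollout* for $(s,g)$ starts at $s$, follows $\pi(\cdot\mid\cdot,g)$, and stops if it reaches $g$. Its success probability is $V^\pi(s,g)$, with $V^\pi(g,g)=1$. The policy *solves* the MDP if $V^\pi(s,g)=1$ whenever $d(s,g)<\infty$.

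**Goal-conditioned imitation** uses a finite dataset of *demonstrations*. A demonstration for $g$ is a trajectory segment that ends at its first visit to $g$. Behavior cloning minimizes
$$
-\sum_{(s,a,g)} w\,\log\pi(a\mid s,g),
$$
where the sum runs over the steps of the demonstrations and each step has a positive weight $w$. The minimizer makes $\pi(a\mid s,g)$ proportional to the total weight of $(s,a,g)$. So a row with data is supported on exactly the demonstrated actions. Rows without data are left unchanged.

## 4. Method

We use the idealization under which Li et al. (2022, Appendix A) analyze PAIR. Values are exact, there is no discount or time limit, and the online phase supplies rollouts and values while the offline phase updates the policy. A *sample* is one executed trajectory.

The initial policy $\pi_0$ solves one-step tasks: if $d(s,g)=1$, its row $(s,g)$ uses only actions that lead from $s$ to $g$. Write $V_k=V^{\pi_k}$ and fix an integer $m\ge1$, which is a constant in the original analysis. Iteration $k\ge1$ has three steps.

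1. **Online phase.** Every pair $(s,g)$ is rolled out with $\pi_{k-1}$ at least once and at most $m$ times. The successful rollouts enter the dataset. Any other demonstrations cut from trajectories executed so far may be added, which allows arbitrary goal relabeling and replay.

2. **Task reduction.** For each failed rollout, with task $(s,g)$, choose any
$$
b\in\arg\max_{b'\in\mathcal S}\;V_{k-1}(s,b')\,V_{k-1}(b',g). \tag{1}
$$
Run $\pi_{k-1}$ from $s$ toward $b$, and then from $b$ toward $g$. If this trajectory reaches $g$, add it to the dataset as a demonstration for $g$.

3. **Offline phase.** Behavior cloning on the dataset gives $\pi_k$.

PAIR performs all three steps. The *baseline* omits step 2. In this model it includes both plain self-imitation and GCSL.

## 5. Theoretical Analysis

The following theorem is an explicit form of Theorem 5.3 of Li et al. (2022).

**Theorem 5.1.**

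(a) *On every MDP of diameter $D\ge1$, PAIR almost surely solves the MDP within $\lceil\log_2D\rceil$ iterations and $2m|\mathcal S|^2\lceil\log_2D\rceil$ samples.*

(b) *For all $D\ge2$ and $|\mathcal A|\ge2$, there is an MDP of diameter $D$ with $2D+1$ states on which the following holds. Let $\pi_0$ be uniform on every row with $d(s,g)\ne1$. With probability at least $1-(2D+1)e^{-D/10}$, the baseline needs more than*
$$
\frac{|\mathcal A|\,D}{20m}\ \text{ iterations}\qquad\text{and}\qquad\frac{|\mathcal A|\,|\mathcal S|^2D}{20m}\ \text{ samples}
$$
*to solve the MDP.*

For constant $m$, this gives the separation between $O(|\mathcal S|^2\log D)$ and $\Omega(|\mathcal S|^2D)$ samples, already with two actions and uniform exploration. The complete proof is in Appendix A.

## 6. Conclusion

The exponential advantage of task reduction follows from two short inductions. With task reduction, all tasks of length at most $2^k$ are solved after $k$ iterations. Without it, the probability of having solved a chain of length $D$ is at most a quantity that starts exponentially small in $D$ and grows by a constant factor per iteration. Like the original theorem, these statements concern tabular policies and exact values.

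## A. Missing Proofs in Section 5

**Lemma A.1.** *Under PAIR, almost surely $V_k(s,g)=1$ whenever $d(s,g)\le2^k$.*

*Proof.* The case $k=0$ is the assumption on $\pi_0$. Let $k\ge1$ and $d(s,g)\le2^k$. By induction, a midpoint of a shortest path gives the product in (1) the value $1$, so both factors equal $1$ at every maximizer. Hence either a rollout or its reduction supplies a demonstration from $s$ to $g$.

Started at $s$ with goal $g$, the cloned policy never leaves the states of the demonstrations for $g$. From each of these states, it follows a demonstration to $g$ with positive probability. There are finitely many states, so it reaches $g$ almost surely. ∎

For the lower bound, write $n=|\mathcal A|$. The hard MDP has states $x_0,\dots,x_D$ and $y_1,\dots,y_D$. At $x_i$ with $i\ge1$, one action leads to $x_{i-1}$ and all others lead to $y_i$. The states $x_0,y_1,\dots,y_D$ are absorbing, and the diameter is $D$.

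$$
\begin{array}{ccccccccc}
x_D&\to&x_{D-1}&\to&\cdots&\to&x_1&\to&x_0\\
\downarrow&&\downarrow&&&&\downarrow&&\\
y_D&&y_{D-1}&&&&y_1&&
\end{array}
$$

**Lemma A.2.** *With $\pi_0$ as in Theorem 5.1(b), the baseline solves this MDP within $k$ iterations with probability at most $|\mathcal S|\,(1+6m/n)^k\,(2/3)^D$.*

*Proof.* Every demonstration is part of one rollout. So row $(s,g)$ keeps its initial value until some rollout visits $s$ and later $g$.

Let $X_0=1$. Let $X_k$ be the maximum of $X_{k-1}$ and all $i$ such that a rollout of iteration $k$ starts at $x_i$ and reaches $x_0$. The rows $(x_i,x_0)$ with $i>X_k$ are uniform through iteration $k$, so solving the MDP by then requires $X_k=D$.

Condition on the first $k-1$ iterations, and consider a rollout of iteration $k$ from $x_i$, where $i>X_{k-1}$. Its chance of reaching $x_0$ depends on its goal.

- If the goal is $x_0$, the chance is at most $n^{-(i-X_{k-1})}$, since its first $i-X_{k-1}$ actions are uniform.
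- If the goal is unreachable from $x_i$, the chance is $n^{-i}$, since all its actions are uniform.
- Otherwise the goal is $x_j$ or $y_j$ with $1\le j\le i$, and the chance is $0$. At $x_j$ the rollout either stops or moves to $y_j$, because $\pi_0$ and every demonstration for $y_j$ through $x_j$ make that move.

At most $m$ rollouts from $x_i$ are of the first kind, and at most $m|\mathcal S|$ are of the second. By the union bound, $p_k(i)=\Pr[X_k=i]$ satisfies
$$
p_k(i)\le p_{k-1}(i)+m\sum_{j=1}^{i-1}n^{-j}\,p_{k-1}(i-j)+m|\mathcal S|\,n^{-i}. \tag{2}
$$

Put $c=1+6m/n$. We show by induction that $p_k(i)\le|\mathcal S|\,c^k(2/3)^i$ for $1\le i\le D$. This holds for $k=0$ because $X_0=1$ and $|\mathcal S|\ge2$. Substituting the bound for $k-1$ into (2) gives
$$
p_k(i)\le|\mathcal S|\,c^{k-1}\Big(\frac23\Big)^{i}\bigg(1+m\sum_{j=1}^{i}\Big(\frac{3}{2n}\Big)^{j}\bigg)\le|\mathcal S|\,c^{k}\Big(\frac23\Big)^{i}.
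$$
Here the summand $j=i$ covers the last term of (2), and $\sum_{j\ge1}\big(\tfrac{3}{2n}\big)^j=\tfrac{3}{2n-3}\le\tfrac6n$ for $n\ge2$. Taking $i=D$ proves the lemma. ∎

*Proof of Theorem 5.1.* An iteration of PAIR uses at most $2m|\mathcal S|^2$ samples, so (a) follows from Lemma A.1.

For (b), take $k=\lfloor nD/(20m)\rfloor$ in Lemma A.2. Since $(1+6m/n)^k\le e^{0.3D}$ and $2/3<e^{-0.4}$, the baseline finishes within $k$ iterations with probability at most $(2D+1)e^{-D/10}$. Each iteration uses at least $|\mathcal S|^2$ samples. ∎

**Remark A.3 (the original chain).** Merging the $y_i$ into one sink, to which $x_0$ also leads, gives the chain of Li et al. (2022). Lemma A.2 holds for that chain too, by the same argument, provided no trajectory is relabeled with the sink as its goal. Indeed, a rollout aimed at the sink then always enters it in one step. This includes the case treated in their proof, where only successful rollouts count. Keeping the $y_i$ separate removes the restriction on relabeling.

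**Remark A.4 (discounts and time limits).** On the hard MDP, every trajectory is absorbed within $D$ steps, so a time limit of at least $D$ changes nothing. Paths between distinct states are unique, so a discount $\gamma\in(0,1)$ multiplies every nonzero product in (1) by the same factor $\gamma^{d(s,g)}$ and preserves the maximizers. The separation therefore holds with both features present.
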